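\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}

\begin{document}

\title{Random Sampling Rates for Estimating Chain Set-Expression Cardinalities from Near-Optimal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MTS sketch of Cohen, Katzir and Yehezkel samples each of $k$ streams at a common rate, summarizes every sample in fixed-size storage, and later estimates the cardinality of a set expression. We ask how small the samples can be when there are many streams. The error allowed is $\varepsilon n$, where $n$ is the size of the union, and each stream appears once in the expression.

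A common rate does not work in the worst case: 99\% of every stream is not enough for the intersection of $O(\log^3 n)$ streams. We show that this obstacle disappears if each stream draws its own rate, independently, from a suitable heavy-tailed distribution. For fixed $\varepsilon$, a mean rate of $(\log n)^{-1+o(1)}$ then suffices for every chain (a sequence of unions, intersections and differences evaluated from left to right) on up to $e^{\sqrt n}$ streams with arbitrary repetitions. For a fixed mean rate, and with ideal hash functions, $O(\log k)$ storage units per stream suffice once $n$ exceeds the sketch size.

The rate is optimal up to the $o(1)$ term. Any choice of rates that is made in advance must read an $\Omega(1/\log n)$ fraction of the streams almost entirely, in expectation. Our upper bound extends to expressions with few branchings, but it cannot extend to all expressions: for unions of intersections, independent rates fail even when their mean is 99\%.
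\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $k$ streams $A_1,\dots,A_k$ of keys, in which a key may be repeated any number of times. They might be the join columns of $k$ tables, or the daily logs of a service. A typical question is, How many customers were active on each of the first 300 days of the year and on none of the others? The answer is the cardinality of
\[
A_1\cap\dots\cap A_{300}\setminus A_{301}\setminus\dots\setminus A_{365},
\]
evaluated from left to right. We call an expression of this form a \emph{chain}. It may contain any sequence of the operators $\cup$, $\cap$ and $\setminus$, and each stream appears in it once.

The MTS framework \cite{MTS} aims to answer such queries, for any number of streams, under three constraints:
\begin{itemize}
\item Only a small fraction $P$ of the data is read.
\item Each stream is sampled on its own, before the query is known.
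\item Each sample is reduced to a sketch whose size does not grow with the stream.
\end{itemize}
The analysis in \cite{MTS} uses the Good--Turing statistic, which estimates the probability mass of the unseen keys, as an estimate of their share of the distinct keys. It therefore gives no worst-case guarantee. The present paper studies what can be guaranteed under the three constraints. We allow an additive error of $\varepsilon n$, where $n=|A_1\cup\dots\cup A_k|$. We require $n$ to be large, as is necessary even for one stream \cite{CCMN}.

The outcome depends on whether all the streams are sampled at the same rate. We prove the following.
\begin{itemize}
\item \textbf{Random rates suffice} (Theorem~\ref{thm:upper}). For each $P\le1/16$ there is a distribution of rates, with mean at most $P$, for which sketches of size
\[
R=(1/\varepsilon)^{P^{-1-o(1)}}\ln(2k)
\]
handle every chain with $n\ge R$. Here $o(1)$ refers to $P\to0$, and hash functions are assumed to be fully random. For fixed $\varepsilon$ and $k\le e^{\sqrt n}$, this permits $P=(\ln n)^{-1+o(1)}$.
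\item \textbf{The rate is nearly optimal, and some streams must be read almost entirely} (Theorem~\ref{thm:inter}). Fix $\gamma>0$ and let $k\ge C\gamma^{-1}\ln^3n$. If rates chosen in advance allow the intersection to be estimated within $n/4$, then an expected $\Omega(1/\ln n)$ fraction of them exceed $1-\gamma$.
\item \textbf{General expressions are out of reach} (Theorem~\ref{thm:dnf}). Independent rates whose mean is bounded away from $1$ fail on a union of intersections of polylogarithmically many streams.
\end{itemize}
Thus, with random rates, the number of streams has little effect, and the important parameter is the number of branchings in the expression. Theorem~\ref{thm:upper} is stated for any number of branchings.

The construction combines two kinds of sampling, each of which fails alone. A sample of every stream cannot tell whether a key that was not seen in it is really absent, and this uncertainty accumulates over the streams. Reading a random subset of the streams in full may miss the one stream that decides the answer. We expand the error of the second method in an orthogonal basis. Its large terms come from sets of streams that act together on many keys. There are few such sets, so their terms can be estimated by the first method and subtracted. Repeating this correction over a sequence of shrinking subsets gives the near-optimal rate.

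Section~\ref{sec:related} surveys earlier results, and Section~\ref{sec:prelim} describes the model and two tools. Section~\ref{sec:upper} develops the sketch and its estimator. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

When the streams are read in full, a hash-coordinated subsample of $O(\varepsilon^{-2})$ keys per stream estimates any set expression within $\varepsilon n$ \cite{Beyer,Theta}. Sketching of a stream that has already been sampled is studied in \cite{MPTW}, and \cite{MTS} applies it to set expressions. Our sketch keeps the two-part layout of \cite{MTS}, but its sampling and its estimator are different. Unbiased estimators for independent samples of several data sets are developed in \cite{CK}.

The sampling problem for a single stream is well understood. A constant relative error requires a constant fraction of the stream \cite{CCMN}. An error that is a small constant times the length $N$ of the stream requires a $\Theta(1/\log N)$ fraction \cite{VV,WY}, and the error exponent at a fixed rate is determined in \cite{PW}. A union behaves like one concatenated stream \cite{MTS}. In the related problem of predicting unseen species, the estimator of \cite{OSW} extends to several populations with an accuracy that does not depend on their number \cite{RVZ}. Intersections can be reduced to unions by inclusion--exclusion, but this reduction needs $n$ to be exponential in $k$, or in about $\sqrt k$ with the approximate formula of \cite{LN}. We know of no earlier worst-case guarantee for intersections from small samples when $k$ is more than polylogarithmic in $n$.

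The closest work concerns population recovery, where the frequency of a $k$-bit pattern is estimated from corrupted vectors. If bits are erased, the sample complexity does not depend on $k$. If bits are flipped, it is $\exp(\Theta(k^{1/3}))$ at constant accuracy \cite{MS,PSW,DOS}. A common sampling rate resembles flipping, and skipping whole streams resembles erasure. However, those results need a fresh erasure pattern for every vector. In our setting all the keys share one pattern, and averaging over them does not remove its effect. Overcoming this is the main step of the present paper.

We borrow several ingredients. Lemma~\ref{lem:extra} follows the use of duality and complex analysis in \cite{MS,PSW,DOS}, and the inequality behind it is of the type proved in \cite{BEK}. The lower bounds use the moment-matching method of \cite{LNS}. Mixing block-level and row-level sampling was proposed for SQL aggregates in \cite{HK}. Spending more effort on fewer units at each level is familiar from multilevel Monte Carlo \cite{Giles}. We also use decision lists \cite{Rivest}, frequent itemsets \cite{AS} and the orthogonal expansion on the biased cube \cite{OD}.

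\section{Preliminaries: Sampling Designs, Decision Lists and Extrapolation}\label{sec:prelim}

Let $U$ be the set of keys that appear in $A_1,\dots,A_k$, and let $n=|U|$. Neither is known to our algorithms. We identify the streams with the indices $[k]=\{1,\dots,k\}$.

A \emph{design} is a random vector of rates $(P_1,\dots,P_k)\in[0,1]^k$ whose distribution depends on neither the data nor the query. Each occurrence of a key in $A_i$ is sampled independently with probability $P_i$. The estimator sees the rates and the number of times each key was sampled from each stream. If $\E P_i\le P$ for all $i$, then the expected fraction of the data that is read is at most $P$, whatever the lengths of the streams. A \emph{storage unit} holds a key, a hash value or a counter. Hash functions are fully random and are shared by the streams.

An \emph{expression} $X$ is a binary tree of the operators $\cup,\cap,\setminus$ in which each stream appears once. A \emph{branching} is an operator neither of whose operands is a single stream. An expression with $b$ branchings has \emph{width} $r=2b+1$. Chains have width $1$.

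We say that a stream \emph{fires} on a key if it forces the output of its operator for that key. An operand of $\cup$, or the right operand of $\setminus$, fires when it contains the key. An operand of $\cap$, or the left operand of $\setminus$, fires when it does not. If $k=1$, the stream fires when it contains the key.

Suppose that $[k]$ is partitioned into $r$ ordered lists, some of which may be empty. For $Z\subseteq[k]$, let $\head(Z)$ consist of the first member of $Z$ in each list that meets $Z$. A \emph{head function} is a map $\Phi:2^{[k]}\to\{0,1\}$ that satisfies $\Phi(Z)=\Phi(\head(Z))$. If $\Phi$ is a head function, then so is $Z\mapsto\Phi(Z\cup I)$ for every $I$.

\begin{lemma}\label{lem:lists}
For every expression $X$ of width $r$ there are $r$ lists and a head function $\Phi_X$ such that $\one[e\in X]=\Phi_X(\{i: i\text{ fires on }e\})$ for every key $e$.
\end{lemma}

The second tool extrapolates from small sampling probabilities to a large one. We write $\|\nu\|$ for the total mass of $|\nu|$, and we set $0^0=1$.

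\begin{lemma}\label{lem:extra}
For $\rho,\eta\in(0,1)$ and $\theta\in[0,1]$ there is a signed measure $\nu$ on $[0,\rho]$ with $\|\nu\|\le\eta^{-4/\rho}$ and
\[
\Big|(1-\theta)^s-\int(1-\lambda)^s\,d\nu(\lambda)\Big|\le\eta\qquad\text{for all integers }s\ge0 .
\]
If this is required for only finitely many $s$, then $\nu$ can have finite support.
\end{lemma}

Take $\theta=1$ and define $\zeta_{\rho,\eta}(N)=\int(1-\lambda/\rho)^N d\nu(\lambda)$. If $N\sim\operatorname{Bin}(f,\rho)$, then $\E(1-\lambda/\rho)^N=(1-\lambda)^f$. Therefore
\begin{equation}\label{eq:absent}
|\zeta_{\rho,\eta}|\le\eta^{-4/\rho}\qquad\text{and}\qquad\big|\E\,\zeta_{\rho,\eta}(N)-\one[f=0]\big|\le\eta .
\end{equation}
Applied to a concatenation of samples, $\zeta_{\rho,\eta}$ estimates whether a key is absent from all the streams in a given set.

\section{A Random-Rate Sketch for Set-Expression Cardinality Estimation}\label{sec:upper}

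This section describes the design, then an estimator that uses the complete samples, and finally the sketch. Table~\ref{tab:not} collects the parameters. Its first three rows, which determine the design, depend only on $P$. The constant $C_0$ is absolute and sufficiently large.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
notation & meaning\\\hline
$h=\lceil(\ln(1/P)/\ln\ln(1/P))^{1/2}\rceil$ & number of levels\\\hline
$a=\lceil((2h+5)/P)^{1/h}\rceil$ & ratio between levels\\\hline
$q=a^{-h}$,\quad $q_\ell=qa^{\ell-1}$ & base rate, rate at level $\ell$\\\hline
$K=\lceil C_0\log_2^2(1/q)\rceil$ & loss per level\\\hline
$u_1=K\lceil r\log_2(2r/\varepsilon)\rceil$,\quad $u_{\ell+1}=Kau_\ell$ & bits of accuracy\\\hline
$\eta_\ell=2^{-u_\ell}$,\quad $d_\ell=1030\,au_\ell$ & accuracy and degree at level $\ell$\\\hline
$M=u_1K^ha/q$,\quad $H=2^{12M}$ & $H$ bounds each key's contribution\\\hline
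$T=200M/q$ & bound on typical firing sets\\\hline
\end{tabular}
\caption{Parameters of the construction}\label{tab:not}
\end{table}

\subsection{The Sampling Design}

\begin{algorithm}\label{alg:design}\textbf{(sampling one stream $A_i$)}
\begin{enumerate}
\item[(a)] Put $i$ in $S_1$. For $\ell=1,\dots,h$, if $i\in S_\ell$, put $i$ in $S_{\ell+1}$ with probability $1/a$. Independently, make $i$ a \emph{guard} with probability $q$.
\item[(b)] If $i$ is a guard or $i\in S_{h+1}$, read all of $A_i$.
\item[(c)] Take two \emph{level-$0$ samples} at rate $q$. For every $\ell\le h$ with $i\in S_\ell$, take two \emph{level-$\ell$ samples} at rate $q_\ell$. In each pair, call one sample \emph{pilot} and the other \emph{main}.
\item[(d)] Take one \emph{extra} sample at rate $q$.
\end{enumerate}
\end{algorithm}

All these samples are independent. Given the outcome of step (a), their union is a single Bernoulli sample, and its occurrences can be assigned to the separate samples after they are read. Hence Algorithm~\ref{alg:design} is a design with independent, identically distributed rates. Since $\Pr[i\in S_\ell]\,q_\ell=q$ and $\Pr[i\in S_{h+1}]=q$, its mean rate is at most $(2h+5)q\le P$.

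The guards limit the number of streams that matter for a key. Let $Z_e$ be the set of streams that fire on $e$ and are not preceded in their list by a guard that fires on $e$. This truncation does not change the head, so
\[
\one[e\in X]=\Phi_X(Z_e).
\]
The set $Z_e\cap S_{h+1}$ can be computed exactly from the streams that are read in full.

\subsection{Estimation of Conjunctions}

Let $I\subseteq S_\ell$ and $|I|\le d_\ell$. The following procedure can be run on the pilot samples or on the main samples.

\begin{procedure}\label{proc:conj}\textbf{(an estimate $W^\ell_{e,I}$ of $\one[I\subseteq Z_e]$)}
\begin{enumerate}
\item If a member of $I$ is preceded in its list by a guard that fires on $e$, return $0$.
\item Expand $\prod_{i\in I}\one[i\text{ fires on }e]$ into at most $2^{|I|}$ terms of the form $\pm\one[e\notin\bigcup_{i\in I'}A_i]$, where $I'\subseteq I$.
\item Replace each indicator by $\zeta_{q_\ell,\,2^{-d_\ell}\eta_{\ell+1}}(N)$, where $N$ counts $e$ in the level-$\ell$ samples of the streams in $I'$. Return the sum.
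\end{enumerate}
\end{procedure}

We also give each key the weight $\omega_e=\zeta_{q,\eta_1}(0)-\zeta_{q,\eta_1}(N_e)$, where $N_e$ counts $e$ in the level-$0$ samples of all the streams. This weight is $0$ for a key that was not sampled. We can therefore compute $\omega$-weighted sums over $U$ without knowing $U$. Since $d_\ell\le u_{\ell+1}$, Eq.~\eqref{eq:absent} gives, for every $e\in U$ and every choice of guards,
\begin{align}
|W^\ell_{e,I}|&\le2^{9u_{\ell+1}/q_\ell}, & \big|\E W^\ell_{e,I}-\one[I\subseteq Z_e]\big|&\le\eta_{\ell+1},\label{eq:W}\\
|\omega_e|&\le2^{5u_1/q}, & |\E\omega_e-1|&\le2\eta_1 .\label{eq:omega}
\end{align}
The pilot samples are used only to find the sets of streams that often fire together:
\begin{equation}\label{eq:family}
\cF_\ell=\Big\{I:\ |I|\le d_\ell,\ \ \sum_e\omega_eW^\ell_{e,I}\ge2^{-d_\ell-1}\sum_e\omega_e\Big\}.
\end{equation}
The estimator tests membership in $\cF_\ell$ only for subsets of $S_\ell$.

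\subsection{Passing to a Random Subset of the Streams}

A \emph{task} is a triple $\tau=(V,\Phi,\theta)$, where $V\subseteq[k]$, $\Phi$ is a head function and $\theta\in[0,1]$. For $x\in[0,1]^k$, let $g_e(x)$ be the expected value of $\Phi$ on the random subset of $Z_e\cap V$ that contains each $i$ independently with probability $x_i$. This is a multilinear polynomial in $x$. The \emph{value} of the task on $e$ is
\[
F_e(\tau)=g_e(\theta,\dots,\theta)\in[0,1].
\]
The task $\tau_X=([k],\Phi_X,1)$ has value $\one[e\in X]$. A task with $V\subseteq S_{h+1}$ can be evaluated exactly.

We now express a task on $S_\ell$ through tasks on $S_{\ell+1}$. Lemma~\ref{lem:extra} replaces $\theta$ by small values $\lambda$. For each of them let $x^\lambda=a\lambda\one_{S_{\ell+1}}$, whose coordinates in $S_\ell$ have mean $\lambda$. Then $g_e(x^\lambda)$ is an unbiased estimate of $g_e(\lambda,\dots,\lambda)$, but its errors are correlated across the keys. To correct it, we use the Taylor expansion of $g_e(\lambda,\dots,\lambda)$ around $x^\lambda$ and keep only the terms indexed by $\cF_\ell$.

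Write $\partial_I=\prod_{i\in I}\partial/\partial x_i$. By multilinearity, for $I\subseteq V$,
\begin{equation}\label{eq:deriv}
\partial_Ig_e(x^\lambda)=\one[I\subseteq Z_e]\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}F_e\big((V\cap S_{\ell+1})\setminus I,\ \Phi(\cdot\cup I'),\ a\lambda\big).
\end{equation}

\begin{procedure}\label{proc:expand}\textbf{(expanding a task $\tau=(V,\Phi,\theta)$ with $V\subseteq S_\ell$)}
\begin{enumerate}
\item Take a finitely supported $\nu$ from Lemma~\ref{lem:extra}, for this $\theta$, $\rho=1/(64a)$, $\eta=\eta_\ell^2$ and $s\le T$.
\item Form the expression
\begin{equation}\label{eq:expand}
G_e(\tau)=\sum_\lambda\nu(\lambda)\sum_{I\in\cF_\ell,\ I\subseteq V}\ \partial_Ig_e(x^\lambda)\prod_{i\in I}(\lambda-x^\lambda_i).
\end{equation}
\item Substitute Eq.~\eqref{eq:deriv} to obtain $G_e(\tau)=\sum_jc_j\one[I_j\subseteq Z_e]F_e(\tau_j)$. Return the triples $(c_j,I_j,\tau_j)$, which do not depend on $e$.
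\end{enumerate}
\end{procedure}

\subsection{The Estimator and the Sketch}

\begin{algorithm}\label{alg:est}\textbf{(estimating $|X|$ from the complete samples)}
\begin{enumerate}
\item[(a)] Determine the families $\cF_\ell$ from the pilot samples. Use the main samples in the remaining steps.
\item[(b)] For a task with $V\subseteq S_{h+1}$, set $Y^{h+1}_e(\tau)=F_e(\tau)$.
\item[(c)] For $\ell\le h$ and a task with $V\subseteq S_\ell$, run Procedure~\ref{proc:expand} and set, recursively,
$Y^\ell_e(\tau)=\sum_jc_jW^\ell_{e,I_j}Y^{\ell+1}_e(\tau_j)$.
\item[(d)] Return $\sum_e\omega_eY^1_e(\tau_X)$.
\end{enumerate}
\end{algorithm}

Lemma~\ref{lem:full} in the Appendix shows that Algorithm~\ref{alg:est} is accurate once $n\ge H^5\ln(2k)$. Let $R_0$ be this threshold for accuracy $\varepsilon/4$. To bound the storage, we run the algorithm on a hashed subset of the keys.

\begin{algorithm}\label{alg:sketch}\textbf{(estimating $|X|$ from fixed-size sketches)}
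\begin{enumerate}
\item[(a)] For each stream, store the outcome of step (a) of Algorithm~\ref{alg:design} and two structures, which use independent hash functions into $[0,1]$:
\begin{itemize}
\item a constant number of the smallest hash values in the extra sample;
\item the $\lceil32R_0/q\rceil$ keys of smallest hash value among those read, with their counts in each sample.
\end{itemize}
\item[(b)] Merge the first structures to obtain an estimate $\widehat{n_s}$ of the number $n_s$ of distinct keys in the extra samples \cite{Beyer}. Let $\sigma=\min\{1,4R_0/\widehat{n_s}\}$.
\item[(c)] Run Algorithm~\ref{alg:est} with accuracy $\varepsilon/4$ on the stored keys whose second hash value is at most $\sigma$. Return the result divided by $\sigma$.
\end{enumerate}
\end{algorithm}

Both structures can be maintained in one pass. A key that is stored at the end was never evicted, so its counts are exact. The sketch depends on the query only through upper bounds on $k$ and $r$.

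\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0<P\le1/16$ and $0<\varepsilon\le1/2$, and put
\[
R=\Big(\frac{2r}{\varepsilon}\Big)^{r\Psi}\ln(2k),\qquad
\Psi=\frac1P\exp\Big(C\sqrt{\ln(1/P)\ln\ln(1/P)}\Big).
\]
Algorithm~\ref{alg:design} uses independent, identically distributed rates of mean at most $P$, and Algorithm~\ref{alg:sketch} uses at most $R$ storage units per stream. For every expression $X$ of width $r$ on $k$ streams whose union has $n\ge R$ keys, Algorithm~\ref{alg:sketch} returns $|X|\pm\varepsilon n$ with probability at least $0.9$.
\end{theorem}

For fixed $r$ and $\varepsilon$, and for $k\le e^{\sqrt n}$, the condition $n\ge R$ holds when $\Psi$ is at most a small constant times $\ln n$. This allows $P=(\ln n)^{-1+o(1)}$.

\section{Lower Bounds for Arbitrary Sampling Designs}\label{sec:lower}

In this section the rates may be correlated, and the estimator has unlimited memory and time. We say that a design \emph{supports $X$ at size $n$} if some estimator returns $|X|\pm n/4$, with probability at least $2/3$, for all duplicate-free streams whose union has $n$ keys. Throughout, $\gamma\in(0,1)$, $C$ is a sufficiently large absolute constant, and $n\ge C$.

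\begin{theorem}\label{thm:inter}
Let $k\ge C\gamma^{-1}\ln^3n$. If a design supports $A_1\cap\dots\cap A_k$ at size $n$, then
\[
\E\,\big|\{i:P_i>1-\gamma\}\big|\ \ge\ \frac{k}{C\ln n}.
\]
\end{theorem}

In particular, every common rate up to $1-\gamma$ fails. With $\gamma=1/2$, the theorem shows that the mean rate must be $\Omega(1/\ln n)$. Hence the threshold on $n$ in Theorem~\ref{thm:upper} cannot hold with $\Psi=o(1/P)$.

\begin{theorem}\label{thm:dnf}
Let $m=\lceil C\gamma^{-1}\ln^3n\rceil$, $w=\lceil16\gamma^{-1}\ln(100nm)\rceil$ and $k=mw$. Suppose that a design satisfies $\frac1k\sum_iP_i\le1-\gamma$ with probability at least $0.9$. Then there is a partition of $[k]$ into blocks $B_1,\dots,B_m$ of size $w$ such that the design does not support $\bigcup_{j}\bigcap_{i\in B_j}A_i$ at size $n$.
\end{theorem}

By the Chernoff bound, the hypothesis holds for independent rates of mean at most $1-2\gamma$. The expression has width $r=2m-1$, so the threshold on $n$ must grow at least as $\exp(\Omega(r^{1/3}))$. Finally, it must also grow at least logarithmically in $k$.

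\begin{theorem}\label{thm:logk}
If $k\ge2^{n+4}$ and $\frac1k\sum_i\E P_i\le1/16$, then the design does not support $A_1\cap\dots\cap A_k$ at size $n$.
\end{theorem}

The estimator in these theorems is not told the lengths of the streams. When repetitions are allowed, knowing them does not help. Pad every stream to a common length $N$ with copies of one new key. At a rate below $1$, the effect of the original length on the number of sampled copies tends to $0$ in total variation as $N\to\infty$. At rate $1$ the original length was already visible.

\section{Conclusions}\label{sec:concl}

We studied how many streams a sample-and-sketch framework can handle with a worst-case error of $\varepsilon n$. With a common rate bounded away from $1$, it fails on intersections of $O(\log^3n)$ streams. With random rates, it handles chains on up to $e^{\sqrt n}$ streams, and for fixed $\varepsilon\le1/4$ the optimal mean rate is $(\ln n)^{-1+o(1)}$.

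The results are asymptotic. Our constants are far too large for practical use, and we did not optimize the query time. The lower bounds concern the rate and the required size of the union; they are not bounds on the memory of arbitrary sketches. It remains open whether a rate of $O(1/\log n)$ suffices for chains, and where between $r^{1/3}$ and $r\log r$ the true exponent for width $r$ lies.

\appendix
\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}

\subsection{Decision Lists and Extrapolation}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
The case $k=1$ is immediate. Otherwise, delete the $b$ branchings from the tree of operators. The remaining operators form downward paths. Each path starts at the root or just below a branching, so there are at most $2b+1$ of them. For each path, list from top to bottom the streams that are operands of its operators.

An operator whose stream does not fire passes on its other operand or the negation of that operand. Hence the first firing stream of a list determines the output of its path. If no stream in the list fires, the output is a constant or a fixed function of the branching below the path. By induction from the leaves, the head of the firing set determines the output of the root.
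\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
If $\theta\le\rho$, take a point mass at $\theta$. Otherwise let $y_0=1-\theta\in[0,1-\rho)$. We use two classical facts about the unit disc slit along $[t,1)$, where $0<t<1$ \cite{GM}. First, the harmonic measure of the slit at $0$ is $\frac2\pi\arcsin\frac{1-t}{1+t}$. Second, suppose that a polynomial is bounded by $A$ on the disc and by $B\le A$ on the slit. Then it is bounded by $B^\kappa A^{1-\kappa}$ at every point where the slit has harmonic measure at least $\kappa$.

The automorphism $y\mapsto(y-y_0)/(1-y_0y)$ of the disc sends $y_0$ to $0$, and it sends $[1-\rho,1)$ to a slit $[t,1)$ with $t\le1-\rho$. So the harmonic measure of $[1-\rho,1)$ at $y_0$ is at least $\rho/\pi\ge\rho/4$. For a real polynomial $p$, let $A$ be the sum of the absolute values of its coefficients, and let $B=\max_{[1-\rho,1]}|p|$. Then
\[
|p(y_0)|\le B^{\rho/4}A^{1-\rho/4}\le\eta A+\eta^{-4/\rho}B .
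\]
The second inequality follows by considering whether $B\le\eta^{4/\rho}A$.

Embed the polynomials diagonally in $\ell_1\oplus C[1-\rho,1]$, with the norm given by the right-hand side. By the Hahn--Banach theorem, $p\mapsto p(y_0)$ is the sum of a functional of norm at most $\eta$ on the coefficients and a functional of norm at most $\eta^{-4/\rho}$ on $C[1-\rho,1]$. The latter is a signed measure. Taking $p(y)=y^s$ and substituting $y=1-\lambda$ proves the first claim.

Finally, the vector $(\int(1-\lambda)^sd\nu)_{s\le T}$ lies in the convex hull of the compact set $\{\pm\|\nu\|((1-\lambda)^s)_{s\le T}:\lambda\in[0,\rho]\}$. It is therefore a finite convex combination of points of this set.
\end{proof}

\subsection{Accuracy of One Level}

We first record some relations between the parameters. For large $C_0$,
\begin{equation}\label{eq:params}
K\ge1100\log_2(T/u_1)\qquad\text{and}\qquad(2T+1)^r\le2^{u_1}.
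\end{equation}
To see the first, put $s=\log_2(1/q)\ge h$. Since $T/u_1\le200K^hq^{-3}$, we have $\log_2(T/u_1)\le s(\log_2K+11)$, while $K=\lceil C_0s^2\rceil$. For the second, put $\beta=u_1/K$, so that $2r\le\beta\le(2r/\varepsilon)^2$. The first relation gives $\log_2(2T+1)\le K/2+\log_2\beta$. Hence $r\log_2(2T+1)\le rK/2+2\beta\le K\beta$. It is also immediate that
\begin{equation}\label{eq:easy}
2r\le u_1,\qquad\eta_1\le10^{-4}\varepsilon,\qquad d_\ell+u_\ell\le u_{\ell+1}\le M\le T\quad(1\le\ell\le h).
\end{equation}

Call a key \emph{normal} if $|Z_e|\le T$. Let $U'$ be the set of normal keys in $U$, and let
\[
\fr(I)=\frac1n\,\big|\{e\in U':I\subseteq Z_e\}\big| .
\]
For the analysis, imagine that the samples of all levels are drawn for all streams, whether or not they are used. Then Eq.~\eqref{eq:family} defines $\cF_\ell$ as a family of subsets of $[k]$. This family is independent of $S_2,\dots,S_{h+1}$ and of the main samples.

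\begin{lemma}\label{lem:pilot}
If $n\ge H^5\ln(2k)$, then with probability at least $0.98$ over the guards and the pilot samples, the following hold for all $\ell\le h$:
\begin{enumerate}
\item[(a)] $|U\setminus U'|\le n/H^2$;
\item[(b)] $\cF_\ell$ contains every $I$ with $|I|\le d_\ell$ and $\fr(I)\ge2^{-d_\ell}$, including $I=\emptyset$;
\item[(c)] $|\cF_\ell|\le4\,(2eT/d_\ell)^{d_\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a key. Go through its firing streams list by list, reveal whether each is a guard, and move to the next list when a guard is found. The streams visited form $Z_e$. If there are more than $T$ of them, then the first $T$ trials had fewer than $r\le qT/2$ successes. By the Chernoff bound, this has probability at most $\exp(-qT/8)\le H^{-3}$. Markov's inequality gives (a) with probability at least $0.99$.

Fix guards for which (a) holds. Over all $\ell$ and $I$, at most $(2k)^{2M}$ sums appear in Eq.~\eqref{eq:family}. Each has $n$ independent terms, bounded by $H$ according to Eqs.~\eqref{eq:W} and \eqref{eq:omega}. By Hoeffding's inequality, each sum is within $n/H$ of its mean except with probability $2\exp(-n/(2H^4))\le2(2k)^{-H/2}$. So all of them are, with probability at least $0.99$.

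On this event $0.9n\le\sum_e\omega_e\le1.1n$. Writing $\delta=2^{-d_\ell}$, we also have
\[
0.9\fr(I)-0.1\delta\ \le\ \frac1n\sum_e\omega_eW^\ell_{e,I}\ \le\ 1.1\fr(I)+0.1\delta .
\]
Here the bias, the keys outside $U'$ and the deviation from the mean contribute at most $1.1\eta_{\ell+1}+1.1H^{-2}+H^{-1}$, which is below $0.1\delta$ by Eq.~\eqref{eq:easy}. The lower bound gives (b). The upper bound shows that every $I\in\cF_\ell$ has $\fr(I)\ge\delta/4$. Since $\sum_{|I|\le d_\ell}\fr(I)\le\sum_{j\le d_\ell}\binom Tj\le(eT/d_\ell)^{d_\ell}$, we obtain (c).
\end{proof}

The next lemma bounds the derivatives of a task, regardless of the number of firing streams.

\begin{lemma}\label{lem:deriv}
For every task, key $e$, $\lambda\in(0,1)$ and $j\ge1$,
\[
\sum_{|J|=j}\big(\partial_Jg_e(\lambda,\dots,\lambda)\big)^2\le2^r(8/\lambda)^j .
\]
\end{lemma}

\begin{proof}
Let $Z=Z_e\cap V$. The derivative is $0$ unless $J\subseteq Z$. In that case it equals
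\[
\E\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Phi(Z'\cup I),
\]
where $Z'$ contains each member of $Z\setminus J$ independently with probability $\lambda$. If a member of $Z'$ precedes some $i\in J$ in its list, then $\Phi(Z'\cup I)$ does not depend on whether $i\in I$, and the sum vanishes.

Suppose that $J$ has $j_s$ members in list $s$. When $j_s>0$, let $t_s$ be the rank of the last of them among the members of $Z$ in that list. The sum is nonzero with probability at most $\prod_{s:j_s>0}(1-\lambda)^{t_s-j_s}$. So the squared derivative is at most $4^j$ times this product. For fixed $j_s>0$, summing over the choices in list $s$ gives at most
\[
\sum_{t\ge j_s}\binom{t-1}{j_s-1}(1-\lambda)^{t-j_s}=\lambda^{-j_s}.
\]
There are $\binom{j+r-1}{j}\le2^{j+r}$ choices of $(j_1,\dots,j_r)$, and the claim follows.
\end{proof}

We can now show that the correction in Procedure~\ref{proc:expand} removes the error that the keys share.

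\begin{lemma}\label{lem:step}
Fix guards and pilot samples that satisfy (a)--(c) of Lemma~\ref{lem:pilot}. Fix $\ell\le h$, the set $S_\ell$, a task $\tau$ with $V\subseteq S_\ell$, and weights $\alpha_e\in[-1,1]$. Then, over the choice of $S_{\ell+1}$,
\[
\E\,\Big|\frac1n\sum_{e\in U'}\alpha_e\big(G_e(\tau)-F_e(\tau)\big)\Big|\le2\eta_\ell .
\]
Moreover, the coefficients always satisfy $\sum_j|c_j|\le\eta_\ell/(8\eta_{\ell+1})$.
\end{lemma}

\begin{proof}
Write $d=d_\ell$ and $u=u_\ell$. We bound the error of the extrapolation, then the error due to $S_{\ell+1}$, and then the coefficients.

Let $e$ be normal, and suppose that each member of $Z_e\cap V$ is kept with probability $1-y$. In a list with $t$ such members, the first one kept has rank $s$ with probability $y^{s-1}-y^s$, and none is kept with probability $y^t$. The lists are independent. Hence $g_e(1-y,\dots,1-y)$ is a polynomial in $y$ of degree at most $T$, whose coefficients have absolute sum at most $(2T+1)^r$. By Lemma~\ref{lem:extra} and Eq.~\eqref{eq:params},
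\begin{equation}\label{eq:extraerr}
\Big|F_e(\tau)-\sum_\lambda\nu(\lambda)g_e(\lambda,\dots,\lambda)\Big|\le\eta_\ell,\qquad\|\nu\|\le2^{512au}.
\end{equation}

Now fix $\lambda$, and let $\Delta_e$ be the inner sum in Eq.~\eqref{eq:expand} minus $g_e(\lambda,\dots,\lambda)$. If $\lambda=0$ then $\Delta_e=0$, so assume that $\lambda>0$. For $i\in V$, the variables $\xi_i=x_i^\lambda-\lambda$ are independent, with mean $0$ and variance at most $a\lambda^2\le\lambda/64$. Put $\xi_J=\prod_{i\in J}\xi_i$ and $D_J(e)=\partial_Jg_e(\lambda,\dots,\lambda)$. Multilinearity gives $\partial_Ig_e(x^\lambda)=\sum_{I\subseteq J\subseteq V}\xi_{J\setminus I}D_J(e)$. Since $\emptyset\in\cF_\ell$, it follows that
\[
\Delta_e=\sum_{\emptyset\ne J\subseteq V}\kappa(J)\,\xi_J\,D_J(e),\qquad\text{where}\quad\kappa(J)=\sum_{I\in\cF_\ell,\ I\subseteq J}(-1)^{|I|}.
\]
We always have $|\kappa(J)|\le2^{|J|}$. If $1\le|J|\le d$ and $\fr(J)\ge2^{-d}$, then every subset of $J$ lies in $\cF_\ell$, so $\kappa(J)=0$.

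The products $\xi_J$ are orthogonal. Therefore
\begin{align*}
\E\Big(\frac1n\sum_{e\in U'}\alpha_e\Delta_e\Big)^2
&\le\sum_{J\ne\emptyset}\kappa(J)^2\Big(\frac\lambda{64}\Big)^{|J|}\Big(\frac1n\sum_{e\in U'}\alpha_eD_J(e)\Big)^2\\
&\le\sum_{J\ne\emptyset}\kappa(J)^2\Big(\frac\lambda{64}\Big)^{|J|}\fr(J)\cdot\frac1n\sum_{e\in U'}D_J(e)^2\\
&\le2^r\Big(2^{-d}\sum_{1\le j\le d}2^{-j}+\sum_{j>d}2^{-j}\Big)\ \le\ 2^{r+1-d}.
\end{align*}
The second inequality is Cauchy--Schwarz, because $D_J(e)=0$ unless $J\subseteq Z_e$. The third uses Lemma~\ref{lem:deriv} and the two properties of $\kappa$. After summing over $\lambda$, the expected absolute error from this source is at most $2^{512au}\,2^{(r+1-d)/2}\le2^{-u}$. Together with Eq.~\eqref{eq:extraerr}, this proves the first claim.

For the second claim, note that $|\lambda-x^\lambda_i|\le1$ and that Eq.~\eqref{eq:deriv} has at most $2^d$ terms. By Lemma~\ref{lem:pilot}(c) and Eq.~\eqref{eq:params},
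\[
\sum_j|c_j|\le\|\nu\|\,2^d\,|\cF_\ell|\le(8eT/d)^d\le(T/u_1)^d\le2^{0.94u_{\ell+1}}\le2^{u_{\ell+1}-u_\ell-3}.\qedhere
\]
\end{proof}

\subsection{Accuracy of the Estimator and the Sketch}

Let $\bar Y^\ell_e$, $\bar W^\ell_{e,I}$ and $\bar\omega_e$ denote expectations over the main samples only. The last two do not depend on $S_2,\dots,S_{h+1}$. Different levels use independent samples, so
\[
\bar Y^\ell_e(\tau)=\sum_jc_j\bar W^\ell_{e,I_j}\bar Y^{\ell+1}_e(\tau_j).
\]

\begin{lemma}\label{lem:rec}
Fix guards and pilot samples that satisfy (a)--(c) of Lemma~\ref{lem:pilot}. For every $\ell\le h+1$, every $S_\ell$, every task $\tau$ with $V\subseteq S_\ell$ and all weights $\alpha_e\in[-1,1]$,
\[
\E\,\Big|\frac1n\sum_{e\in U'}\alpha_e\big(\bar Y^\ell_e(\tau)-F_e(\tau)\big)\Big|\le3\eta_\ell ,
\]
where the expectation is over $S_{\ell+1},\dots,S_{h+1}$.
\end{lemma}

\begin{proof}
We use downward induction on $\ell$. For $\ell=h+1$ the error is $0$. For $\ell\le h$, write
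\begin{align*}
\bar Y^\ell_e(\tau)-F_e(\tau)={}&\sum_jc_j\bar W^\ell_{e,I_j}\big(\bar Y^{\ell+1}_e(\tau_j)-F_e(\tau_j)\big)\\
&+\sum_jc_j\big(\bar W^\ell_{e,I_j}-\one[I_j\subseteq Z_e]\big)F_e(\tau_j)\ +\ \big(G_e(\tau)-F_e(\tau)\big).
\end{align*}
Given $S_{\ell+1}$, the triples $(c_j,I_j,\tau_j)$ are fixed. The induction hypothesis, with weights $\alpha_e\bar W^\ell_{e,I_j}/2$, bounds the contribution of the first sum by $6\eta_{\ell+1}\sum_j|c_j|$. By Eq.~\eqref{eq:W}, the second sum contributes at most $\eta_{\ell+1}\sum_j|c_j|$. Lemma~\ref{lem:step} now bounds the total by $\frac78\eta_\ell+2\eta_\ell$.
\end{proof}

\begin{lemma}\label{lem:full}
If $n\ge H^5\ln(2k)$, then Algorithm~\ref{alg:est} returns $|X|\pm\varepsilon n$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
Condition on guards and pilot samples that satisfy (a)--(c) of Lemma~\ref{lem:pilot}. We have $u_{\ell+1}/q_\ell=u_1K^\ell a/q$. By Eqs.~\eqref{eq:W} and \eqref{eq:omega} and the coefficient bound of Lemma~\ref{lem:step}, every key satisfies
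\[
\log_2|\omega_eY^1_e(\tau_X)|\le\frac{5u_1}q+10\sum_{\ell=1}^h\frac{u_{\ell+1}}{q_\ell}\le12M=\log_2H .
\]
Given the sets $S_\ell$, these $n$ terms are independent. By Hoeffding's inequality, with probability at least $0.99$ the output is within $n/H$ of $\sum_{e\in U}\bar\omega_e\bar Y^1_e(\tau_X)$. The keys outside $U'$ contribute at most $n/H$ to this sum.

Apply Lemma~\ref{lem:rec} with $\alpha_e=\bar\omega_e/2$, and then Markov's inequality. With probability at least $0.99$, the contribution of $U'$ is within $600\eta_1n$ of $\sum_{e\in U'}\bar\omega_e\one[e\in X]$. This last sum is within $2\eta_1n+n/H^2$ of $|X|$. The total error is at most $(602\eta_1+3/H)n\le\varepsilon n$, and the total failure probability is at most $0.04$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The mean rate was computed after Algorithm~\ref{alg:design}. For the size, let $t=\sqrt{\ln(1/P)\ln\ln(1/P)}$. Table~\ref{tab:not} gives $1/q\le2^h(2h+5)/P$, $a=e^{O(t)}$ and $K=O(\ln^2(1/P))$. Hence $K^{h+1}a/q=e^{O(t)}/P$. Also,
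\[
R_0\le(8r/\varepsilon)^{120\,rK^{h+1}a/q}\ln(2k).
\]
The sketch has $O(hR_0/q)$ storage units. For large $C$, both this number and $R_0$ are at most $R$.

Each key of $U$ appears in the extra samples independently, with probability at least $q$. So $qn/2\le n_s\le n$ with probability at least $0.99$. A constant number of smallest hash values estimates $n_s$ within a factor of $2$ with probability at least $0.99$ \cite{Beyer}. On these events $\sigma n\le16R_0/q$, and either $\sigma=1$ or $\sigma n\ge2R_0$.

Let $U_\sigma$ be the set of keys of $U$ whose second hash value is at most $\sigma$. This hash function is independent of $\sigma$, and $R_0\ge10^4/\varepsilon^2$. By Chebyshev's inequality, with probability at least $0.99$,
\[
R_0\le|U_\sigma|\le2\sigma n\qquad\text{and}\qquad\big||X\cap U_\sigma|-\sigma|X|\big|\le\varepsilon\sigma n/2 .
\]
Since $|U_\sigma|\le32R_0/q$, the sketches contain the complete samples of the streams restricted to $U_\sigma$. The set $U_\sigma$ is independent of the randomness used by Algorithm~\ref{alg:est}. By Lemma~\ref{lem:full}, that algorithm estimates $|X\cap U_\sigma|$ within $\varepsilon|U_\sigma|/4\le\varepsilon\sigma n/2$ with probability at least $0.95$. Dividing by $\sigma$ completes the proof.
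\end{proof}

\subsection{Proofs of the Lower Bounds}

Each proof constructs two random inputs. With probability $1-o(1)$, each has a union of size $n$, and their values of $|X|/n$ lie within $1/20$ of two numbers that are at least $2/3$ apart. An estimate within $n/4$ then tells the inputs apart. So if the design supports $X$, the total variation distance between the two observations is at least $1/3-o(1)$. We will show that it is at most $1/4$.

Let $L=\lceil5\ln n\rceil$. A \emph{channel} is a pair of distributions $Q^0,Q^1$ on a finite set, one for each input bit. It is \emph{$c$-noisy} if $\sum_y(Q^1(y)-Q^0(y))^2/Q^0(y)\le c$, with $0/0=0$.

\begin{lemma}\label{lem:hide}
Let $c\ge1$ and $m\ge8000cL^3$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$, each a mixture of vectors of independent bits with mean at most $1/2$, such that:
\begin{enumerate}
\item[(a)] $\mu_0(0^m)-\mu_1(0^m)\ge2/3$;
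\item[(b)] if the bits pass through independent channels, all but at most $m/(800L)$ of which are $c$-noisy, then the two output distributions are within $n^{-2}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=20L^2$ and $\psi(\lambda)=(1-\lambda/m)^m$. Suppose that a polynomial $p$ of degree at most $L$ is within $1/3$ of $\psi$ on $[0,\Lambda]$. Then $|p-1/2|\le5/6$ there, and Markov's inequality for polynomials gives $|p'|\le(2L^2/\Lambda)(5/6)=1/12$. But $p(0)-p(2)\ge1/3-e^{-2}>1/6$, a contradiction.

By the Hahn--Banach theorem, there is a signed measure of norm $1$ on $[0,\Lambda]$ that annihilates these polynomials and gives $\psi$ an integral of at least $1/3$. Doubling its positive and negative parts yields probability measures $\pi_0,\pi_1$. They have the same first $L$ moments, and $\int\psi\,d\pi_0-\int\psi\,d\pi_1\ge2/3$. To draw from $\mu_b$, draw $\lambda\sim\pi_b$ and set each bit to $1$ independently with probability $\lambda/m$. This gives (a).

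Given $\lambda$, the output distribution is
\[
\Gamma(\lambda)=\bigotimes_{j=1}^m\Big(Q^0_j+\frac\lambda m(Q^1_j-Q^0_j)\Big)=\sum_s\lambda^s\,\Gamma_s .
\]
We bound this polynomial for complex $\lambda$ with $|\lambda|=2\Lambda$. Every factor has $\ell_1$ norm at most $1+2|\lambda|/m$. By Cauchy--Schwarz, and since $Q^1_j-Q^0_j$ sums to $0$, a $c$-noisy factor has norm at most $(1+c|\lambda|^2/m^2)^{1/2}$. Hence
\[
\|\Gamma(\lambda)\|_1\le\exp\Big(\frac{4\Lambda}{800L}+\frac{2c\Lambda^2}m\Big)\le e^{L/5}.
\]
Cauchy's estimate gives $\|\Gamma_s\|_1\le e^{L/5}(2\Lambda)^{-s}$. The moments of $\pi_0$ and $\pi_1$ agree for $s\le L$ and differ by at most $\Lambda^s$ otherwise. So the distance is at most $e^{L/5}2^{-L}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Apply Lemma~\ref{lem:hide} with $m=k$ and $c=1/\gamma$. In input $b$, each of $n$ keys draws a vector from $\mu_b$ independently, and it appears in $A_i$ exactly when bit $i$ is $0$. The union has $n$ keys except with probability $n2^{-k}$. By Hoeffding's inequality, $|X|/n$ is within $1/20$ of $\mu_b(0^k)$ with probability $1-o(1)$.

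Given the rates, bit $i$ is observed through the channel with $Q^0=\operatorname{Bernoulli}(P_i)$ and $Q^1=\operatorname{Bernoulli}(0)$. This channel is $P_i/(1-P_i)$-noisy, and hence $c$-noisy when $P_i\le1-\gamma$. Suppose that the expected number of larger rates is below $k/(8000L)$. Then Lemma~\ref{lem:hide}(b) applies with probability at least $0.9$ over the design. The two observations are therefore within $0.1+n\cdot n^{-2}\le1/4$, and the design does not support the intersection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
Call a block \emph{light} if $\sum_{i\in B_j}(1-P_i)\ge\gamma w/2$. Fix rates whose average is at most $1-\gamma$, and choose the partition uniformly. By the Chernoff bound for sampling without replacement \cite{Hoeffding}, each block fails to be light with probability at most $e^{-\gamma w/8}$. By averaging, there is a fixed partition for which all blocks are light with probability at least $0.89$ over the design.

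Apply Lemma~\ref{lem:hide} with $c=8/\gamma$. In input $b$, each of $n$ keys draws a vector from $\mu_b$ independently. If bit $j$ is $1$, the key appears in every stream of $B_j$. Otherwise it appears in all of them except one, chosen uniformly. The union has $n$ keys, and $|X|/n$ concentrates around $1-\mu_b(0^m)$.

Fix rates for which all blocks are light. For one key and one block, the observation is the set $y\subseteq B_j$ of streams whose samples miss the key. Its distributions satisfy
\[
Q^0(y)=\frac1w\sum_{i\in y}\ \prod_{i'\in y\setminus\{i\}}(1-P_{i'})\prod_{i'\in B_j\setminus y}P_{i'}\ \ge\ \frac{|y|}{w}\,Q^1(y).
\]
Under $Q^1$, the event $|y|\ge\gamma w/4$ fails with probability at most $e^{-\gamma w/16}\le1/(100nm)$. Let $\widetilde Q^1$ be $Q^1$ conditioned on this event. Then $\widetilde Q^1\le(8/\gamma)Q^0$, so the channel $(Q^0,\widetilde Q^1)$ is $c$-noisy. Replacing $Q^1$ by $\widetilde Q^1$ for all keys and blocks changes each observation by at most $0.01$ in total variation. The two observations are therefore within $0.11+0.02+1/n\le1/4$.
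\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logk}]
In the first input, all the streams equal the same set of $n$ keys. In the second, one uniformly chosen stream is emptied. The intersections have sizes $n$ and $0$.

Fix the rates and let $N=\{i:P_i\le1/2\}$. For $i\in N$, emptying $A_i$ has likelihood ratio $\Theta_i=\one[\text{sample }i\text{ is empty}]\,(1-P_i)^{-n}$. Under the first input these ratios are independent, with mean $1$ and variance at most $2^n$. The distance between the observations is thus at most
\[
\frac{k-|N|}k+\frac12\,\E\,\Big|\frac1k\sum_{i\in N}(\Theta_i-1)\Big|\le\frac{k-|N|}k+\frac12\sqrt{\frac{2^n}k}.
\]
The first term has expectation at most $1/8$ over the design, and the second is at most $1/8$.
\end{proof}

\end{document}
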